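\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{\bf A geometric minimal time for the approximate controllability of heat equations with nonlocal sublinear terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work deals with the growth that a nonlinear forcing term may have without destroying the approximate controllability of a linear parabolic system. We consider the heat equation on a smooth compact connected manifold, controlled from a nonempty open set $\omega$. If there is a boundary, it carries the Dirichlet condition and has no contact of infinite order with its tangents. The perturbation is an arbitrary locally Lipschitz map of $L^2$, possibly nonlocal and time-varying, which grows at most like $\|y\|/\ln^\gamma\|y\|$, $\gamma>0$. Let $\ell$ be the supremum of the lengths of the rays that avoid $\omega$, and assume that it is the same for $\overline\omega$. We prove that all these systems are approximately controllable in time $T$ if
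\[
T>\frac{\ell^2}{16}\ln\Big(1+\frac1{2\gamma}\Big).
\]
Under the reverse strict inequality one of them, autonomous and globally Lipschitz, has nowhere dense reachable sets. Hence this growth is admissible in some time exactly when $\omega$ satisfies the geometric control condition for waves. We also show that growth $\|y\|^\theta$ with $\theta<1$ is always admissible, whereas growth $o(\|y\|)$, which suffices in finite dimension, does not suffice when $\omega$ is not dense.
\end{abstract}

\noindent
\textbf{MSC 2020 subject classification}: 93B05, 93C10 (Primary); 93C20, 35K58, 58J47 (Secondary).\\
\textbf{Keywords}: Approximate controllability; semilinear systems; nonlocal heat equations; geometric control condition; minimal time.

\section{Introduction}

One of the oldest questions in control theory is whether a controllable linear system stays controllable when a nonlinear term is added. For lumped systems there is a classical answer: Lukes \cite{Lu} treated bounded perturbations, and Dauer \cite{Da} those which are $o(\|y\|)$ at infinity. Recently Henr\'{\i}quez and Pinaud \cite{HP} proposed to bound the perturbation by a growth function adapted to the linear part. They obtain the approximate controllability of time-varying lumped systems when this function is compatible with the lowest eigenvalue of the Gramian on short final intervals. Their argument keeps track of the size of the trajectory rather than that of the control. We take up this point of view for the distributed system
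\begin{equation}\label{sl}
y'(t)+Ay(t)=f(t,y(t))+Bu(t),\quad 0\le t\le T,
\end{equation}
with states in a Hilbert space $X$, regarded as a perturbation of
\begin{equation}\label{li}
y'(t)+Ay(t)=Bu(t),\quad 0\le t\le T.
\end{equation}

When $f(t,\cdot)$ is a general map of $X$, the usual results on the approximate controllability of \eqref{sl} require that $f$ be bounded, as in \cite{Ma}, or impose a condition on the range of $B$, as in \cite{Na}. Naito and Seidman \cite{NS} reduce the question to one about affine perturbations of \eqref{li}. For a one-dimensional heat equation with lumped controls, Khapalov \cite{Kh} allows a reaction term that grows like a power of a logarithm. Much more is known for the heat equation with a control distributed on an open set, provided that $f$ acts pointwise. Fabre, Puel and Zuazua \cite{FPZ} prove approximate controllability for globally Lipschitz reactions, and Fern\'andez-Cara and Zuazua \cite{FZ} for slightly superlinear ones. For recent progress on null controllability in that setting see \cite{R1,R2}. In \cite{FPZ,FZ} neither the time nor the control region is restricted. The proofs depend on unique continuation for the linearized equation, which can fail for nonlocal terms, as an example of P. G\'erard shows \cite[Section 5]{BH}. Results for nonlocal terms therefore rely on additional structure, such as an analytic kernel \cite{FLZ} or a kernel that decays exponentially at the final time \cite{BH}. A recent survey is \cite{CCEM}. We know of no earlier result that determines how fast a general map $f$ may grow for a heat equation with localized control.\\

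\noindent
Our aim is to locate this threshold. It turns out to depend both on the time and on the geometry of the control region, through the geometric control time of Bardos, Lebeau and Rauch \cite{BLR} for the wave equation. Waves have been used to control heat equations since Russell \cite{Ru}, and Miller \cite{Mi} bounded the cost of fast null controls in terms of the same geometric time. In those works the geometric control condition is only a sufficient condition. In our problem it is also necessary, and the geometric time enters with an exact constant.\\

\noindent
Let us fix some notation. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of a Hilbert space, $\|\cdot\|_2$ for the $L^2$ norm of a vector-valued function on $(0,T)$, and $\check h(t)=h(T-t)$. The letters $C,c$ denote positive constants that may change from line to line. They never depend on the large parameter $N$ used below.

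Let $M$ be a smooth compact connected Riemannian manifold whose boundary, possibly empty, has no contact of infinite order with its tangents. Let $\omega$ be a nonempty relatively open subset of $M$. By the \emph{heat system} we mean \eqref{sl} with $X=L^2(M)$, $A=-\Delta$ with Dirichlet conditions, and $Bu=1_\omega u$. A \emph{ray} is a generalized geodesic of unit speed, which reflects at the boundary or glides along it. For $E\subset M$, let $\ell(E)\in[0,\infty]$ be the supremum of the lengths of the rays that do not meet $E$. The geometric control condition is $\ell(\omega)<\infty$.

Section 2 collects the definitions and the linear results that we need. Section 3 contains the positive results, for abstract parabolic systems, and Section 4 the negative ones. The main result, obtained from Theorems \ref{pos} and \ref{neg}, is the following.

\begin{theorem}\label{main}
Consider the heat system, let $\gamma>0$, and put $T_\gamma(\ell)=\frac{\ell^2}{16}\ln\big(1+\frac1{2\gamma}\big)$.
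\begin{itemize}
\item[(a)] If $T>T_\gamma(\ell(\omega))$, then \eqref{sl} is approximately controllable on $[0,T]$ for every $f:[0,T]\times X\to X$ that is measurable in $t$, is Lipschitz on bounded subsets of $X$ uniformly in $t$, and satisfies
\begin{equation}\label{gr}
\|f(t,y)\|\le C\,\frac{1+\|y\|}{\ln^\gamma(e+\|y\|)}.
\end{equation}
\item[(b)] If $0<T<T_\gamma(\ell(\overline\omega))$, there is a globally Lipschitz map $f:X\to X$ satisfying \eqref{gr} such that, for every initial state, the set of states reachable at time $T$ is nowhere dense in $X$.
\end{itemize}
\end{theorem}

\noindent
As a rule $\ell(\omega)=\ell(\overline\omega)$. For instance, by monotonicity, this holds for the open $\varepsilon$-neighborhoods of any set, except for countably many $\varepsilon$. The case $T=T_\gamma$ is not decided here. The map in (b) is nonlocal, as is to be expected from \cite{FPZ}.

\section{Preliminaries}

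In Sections 2 and 3, $X$ and $U$ are real separable Hilbert spaces, $A$ is a nonnegative self-adjoint operator in $X$ with compact resolvent, and $B:U\to X$ is bounded. Controls belong to $L^2(0,T;U)$. We write $X_1=D(A^{1/2})$, and $X_{-1}$ for its dual.

Let $\mathcal C$ be the class of nondecreasing functions $\Omega:[1,\infty)\to(0,\infty)$ for which $\eta(\xi)=\Omega(\xi)/\xi$ is nonincreasing and tends to $0$. The two monotonicity properties give
\begin{equation}\label{om1}
\Omega(1+\xi)\le\Omega(w)(1+\xi/w),\quad \xi\ge0,\ w\ge1,
\end{equation}
and, for $1\le\xi\le\xi'$,
\begin{equation}\label{om2}
\Omega(\xi')-\Omega(\xi)\le\Omega(1)(\xi'-\xi),\qquad \xi\big(\eta(\xi)-\eta(\xi')\big)\le\Omega(1)(\xi'-\xi).
\end{equation}
The class $\mathcal C$ contains $\xi^\theta$ for $0\le\theta<1$, and also
\[
\Omega_\gamma(\xi)=\xi\,(\gamma+\ln\xi)^{-\gamma},\quad\gamma>0.
\]
Given $\Omega\in\mathcal C$, we impose the following conditions on $f:[0,T]\times X\to X$.
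\begin{itemize}
\item[\textbf{(C1)}] For each $y\in X$, the function $f(\cdot,y)$ is measurable.
\item[\textbf{(C2)}] The maps $f(t,\cdot)$ are Lipschitz on bounded sets, uniformly in $t$.
\item[\textbf{(C3)}] There is a constant $C_f$ such that $\|f(t,y)\|\le C_f\,\Omega(1+\|y\|)$.
\end{itemize}
For $\Omega=\Omega_\gamma$, condition (C3) is equivalent to \eqref{gr}. Under (C1)--(C3), equation \eqref{sl} has a unique mild solution for each control and each initial state $y_0$. Let $R(T,y_0,f)$ be the set of the values of these solutions at time $T$.

\begin{definition}
We call \eqref{sl} approximately controllable on $[0,T]$ when $\overline{R(T,y_0,f)}=X$ for every $y_0\in X$. A function $\Omega\in\mathcal C$ is admissible on $[0,T]$ when this holds for every $f$ satisfying (C1)--(C3).
\end{definition}

Let $\mathcal P$ be the space of mild solutions of
\begin{equation}\label{adj}
p'+Ap=r\ \text{ on }[0,T],\qquad p(0)\in X,\quad r\in L^2(0,T;X),
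\end{equation}
and let $\mathcal P_0=\{p\in\mathcal P:B^*p\equiv0\}$. The letter $r$ always stands for $p'+Ap$. A \emph{weight} is a bounded measurable function $w:[0,T]\to[1,\infty)$. For any weight, $\mathcal P$ is a Hilbert space with the norm
\[
|p|_w=\big(\|p(0)\|^2+\|wr\|_2^2\big)^{1/2},
\]
and it is compactly embedded in $L^2(0,T;X)$ by the Aubin--Lions lemma. If $y'+Ay=h+Bu$ with $h\in L^2(0,T;X)$, and $p\in\mathcal P$, then
\begin{equation}\label{dual}
\langle y(T),p(0)\rangle-\langle y(0),p(T)\rangle=\int_0^T\big(\langle\check h,p\rangle+\langle\check u,B^*p\rangle-\langle\check y,r\rangle\big)\,dt.
\end{equation}
The next estimate is familiar from the theory of backward uniqueness (cf.\ \cite{AN}).

\begin{lemma}\label{two}
If $p\in\mathcal P$, $\lambda\ge0$ and $0\le t\le t_1\le T$, then
\[
e^{\lambda t}\|p(t)\|\le\|p(0)\|+e^{\lambda t_1}\|p(t_1)\|+\int_0^{t_1}e^{\lambda s}\|r(s)\|\,ds.
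\]
\end{lemma}

\begin{proof}
Let $E=1_{[0,\lambda]}(A)$. Apply the variation of constants formula to $(I-E)p$ forward from $0$, and to $Ep$ backward from $t_1$.
\end{proof}

Recall that \eqref{li} is null controllable in every time if and only if, for each $h>0$, there is $C_h$ such that $\|e^{-hA}z\|\le C_h\|B^*e^{-tA}z\|_{L^2(0,h;U)}$ for all $z\in X$. In this case we put $\kappa(h)=1+\sqrt h\,C_h\|B\|$. Then
\begin{equation}\label{nc}
\|p(t)\|\le\kappa(h)\int_{t-h}^t\|r(s)\|\,ds,\qquad p\in\mathcal P_0,\quad h\le t\le T.
\end{equation}
Indeed, on $[t-h,t]$ we have $p=p_1+p_2$, where $p_1$ is a free solution, $\|p_2\|\le\int_{t-h}^t\|r\|\,ds$ and $B^*p_1=-B^*p_2$.

We shall also use the following observability property of the associated wave equation, where $L>0$.
\begin{itemize}
\item[\textbf{(W$_L$)}] Every solution of $\psi''+A\psi=0$ with data in $X\times X_{-1}$ satisfies
\[
\|\psi(0)\|^2+\|\psi'(0)\|_{X_{-1}}^2\le C\int_{-L}^L\|B^*\psi(s)\|^2\,ds.
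\]
\end{itemize}
Let $z\in X_1$ and $F(s)=B^*\cos(s\sqrt A)z$. Applying (W$_L$) to $\cos(s\sqrt A)z$ and to its derivative, and using parity, we get
\begin{equation}\label{obs}
\|z\|^2\le C\int_0^L\|F\|^2\,ds,\qquad\|z\|_{X_1}^2\le C\int_0^L\big(\|F\|^2+\|F'\|^2\big)\,ds.
\end{equation}

For the heat system we rely on three known results. Part (i) below is due to Lebeau and Robbiano \cite{LR}, part (ii) to Bardos, Lebeau and Rauch \cite{BLR} (see also \cite{LLTT,Mi}), and part (iii) to Melrose and Sj\"ostrand \cite{MS} (see also \cite[Chapter XXIV]{Ho}).

\begin{theorem}\label{known}
The heat system has the following properties.
\begin{itemize}
\item[(i)] The system \eqref{li} is null controllable in every time.
\item[(ii)] Property (W$_L$) holds whenever $2L>\ell(\omega)$.
\item[(iii)] Rays are determined by their initial point and direction, and depend continuously on them. If $v\in X_{-1}$ has compact support in $M\setminus\partial M$, then $\cos(s\sqrt A)v$ is smooth, up to the boundary, near $(s_0,x_0)\in\mathbb R\times M$, unless $x_0$ is the end of a ray of length $|s_0|$ with initial data $(x,\pm\xi)$ for some $(x,\xi)$ in the wave front set of $v$.
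\end{itemize}
\end{theorem}

\section{Approximate controllability of semilinear systems}

We first reduce the admissibility of $\Omega$ to a linear inequality. Since $f$ may be nonlocal, the weights in this inequality must depend on time only. The proof combines the variational construction of controls of Fursikov and Imanuvilov \cite{FI} with a fixed point argument on affine perturbations, in the spirit of \cite{NS}.

\begin{proposition}\label{crit}
Let $\Omega\in\mathcal C$. Assume that for every $\delta>0$ there is a weight $w$ such that
\begin{equation}\label{key}
\|\Omega(w)p\|_2\le\delta\,|p|_w,\quad p\in\mathcal P_0.
\end{equation}
Then $\Omega$ is admissible on $[0,T]$.
\end{proposition}

\begin{proof}
If $p=e^{-tA}z$ belongs to $\mathcal P_0$, then $\Omega(1)\|p\|_2\le\delta\|z\|$ for all $\delta>0$, so $z=0$. Hence \eqref{li} is approximately controllable. Let $f$ satisfy (C1)--(C3), let $y_0,y_1\in X$ and $0<\varepsilon<1$, and fix a trajectory $\bar y$ of \eqref{li} with $\bar y(0)=y_0$ and $\|\bar y(T)-y_1\|\le\varepsilon$. Put $C_1=C_f(\sqrt T+\|\bar y\|_2+1)$, choose $\delta$ with $2\delta C_1\le\varepsilon$, and take $w$ as in \eqref{key}.

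There is an integer $j$ such that
\begin{equation}\label{pen}
\|\Omega(w)p\|_2^2\le4\delta^2\big(|p|_w^2+j\|B^*p\|_2^2\big),\quad p\in\mathcal P.
\end{equation}
Otherwise we find $p_j$ with $|p_j|_w^2+j\|B^*p_j\|_2^2=1$ and $\|\Omega(w)p_j\|_2>2\delta$. By the compact embedding, a weak limit point $p$ lies in $\mathcal P_0$ and satisfies $|p|_w\le1$ and $\|\Omega(w)p\|_2\ge2\delta$, contrary to \eqref{key}.

Let $h\in L^2(0,T;X)$. By the Riesz theorem there is a unique $p_h\in\mathcal P$, with source $r_h$, such that
\[
\langle p_h(0),p(0)\rangle+\int_0^T\big(w^2\langle r_h,r\rangle+j\langle B^*p_h,B^*p\rangle\big)\,dt=\int_0^T\langle\check h,p\rangle\,dt,\quad p\in\mathcal P.
\]
From \eqref{pen} we get $|p_h|_w\le2\delta\|\check h/\Omega(w)\|_2$. Define $u_h$ by $\check u_h=-jB^*p_h$, and let $z_h$ solve $z'+Az=h+Bu_h$, $z(0)=0$. Since $p(0)$ and $r$ are arbitrary, comparison with \eqref{dual} shows that $z_h(T)=p_h(0)$ and $\check z_h=w^2r_h$. Thus
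\begin{equation}\label{zh}
\|z_h(T)\|^2+\|\check z_h/w\|_2^2\le4\delta^2\|\check h/\Omega(w)\|_2^2 .
\end{equation}
The linear map $h\mapsto z_h$ is bounded into $\mathcal P$, hence compact in $L^2(0,T;X)$.

Let $\mathcal K=\{z\in L^2(0,T;X):\|\check z/w\|_2\le1\}$, which is bounded, closed and convex. For $z\in\mathcal K$ put $h=f(\cdot,\bar y+z)$. By (C3) and \eqref{om1}, $\|\check h/\Omega(w)\|_2\le C_1$. So \eqref{zh} gives $z_h\in\mathcal K$ and $\|z_h(T)\|\le\varepsilon$. The map $z\mapsto z_h$ is continuous and compact, and by Schauder's theorem it has a fixed point $z$. Then $y=\bar y+z$ is a trajectory of \eqref{sl} with $y(0)=y_0$ and $\|y(T)-y_1\|\le2\varepsilon$.
\end{proof}

A first choice of weight gives a condition that plays the role of condition (C5) in \cite{HP}, with the cost of null controllability in place of the Gramian.

\begin{theorem}\label{power}
Assume that \eqref{li} is null controllable in every time, and that $\Omega\in\mathcal C$ satisfies
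\begin{equation}\label{adapt}
\liminf_{\lambda\to\infty}\Big(\eta(e^{\lambda T})\inf_{0<h<T}\kappa(h)e^{\lambda h}\Big)=0.
\end{equation}
Then $\Omega$ is admissible on $[0,T]$. In particular, $\xi^\theta$ is admissible on $[0,T]$ for all $0\le\theta<1$ and $T>0$.
\end{theorem}

\begin{proof}
Let $w(t)=e^{\lambda t}$ on $[0,T-h]$ and $w(t)=\kappa(h)e^{\lambda T}$ on $(T-h,T]$. For $p\in\mathcal P_0$, Lemma \ref{two} with $t_1=T$ and \eqref{nc} give $e^{\lambda t}\|p(t)\|\le(1+2\sqrt T)|p|_w$ on $[0,T]$. Hence
\[
\Omega(w(t))\|p(t)\|\le(1+2\sqrt T)\big(\eta(e^{\lambda t})+\eta(e^{\lambda T})\kappa(h)e^{\lambda h}\big)|p|_w .
\]
As $\lambda\to\infty$, $\eta(e^{\lambda t})\to0$ in $L^2(0,T)$, so \eqref{adapt} allows us to apply Proposition \ref{crit}. For $\Omega(\xi)=\xi^\theta$, any fixed $h<(1-\theta)T$ gives \eqref{adapt}.
\end{proof}

To reach the functions $\Omega_\gamma$ we need a much finer weight. Given $S,T_1>0$, $0<\theta\le1$ and a large real parameter $N$, we define $b=4\theta/S^2$ and
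\begin{equation}\label{wts}
\mu(t)=\frac N{S^2}e^{b(T_1-t)},\qquad k(t)=e^{S^2\mu(t)-N},\qquad\phi(t)=\int_0^tk(s)^2\,ds.
\end{equation}
On $[0,T]$ we have $cN\le\mu\le CN$. Moreover,
\begin{equation}\label{ode}
\mu'=-b\mu,\quad k'=-4\theta\mu k,\quad k(T_1)=1,\quad\Lambda:=k(0)^2=e^{\nu N},
\end{equation}
where $\nu=2(e^{bT_1}-1)$. We begin with a Carleman inequality in one space variable. Its proof is a commutator computation of the kind used for Gaussian weights in \cite{ESS}. What matters here is the choice \eqref{wts}.

\begin{lemma}\label{carl}
Let $\theta<1$ and $\varphi(t,\sigma)=\phi(t)+\mu(t)\sigma^2$. Let $G:(0,T)\times\mathbb R\to U$ have compact support, with $G$, $G_t$ and $G_{\sigma\sigma}$ square integrable. Then, for all $N$ larger than a constant independent of $G$,
\[
\iint\mu e^{2\varphi}\big(\|G_\sigma\|^2+(1+k^2)\|G\|^2\big)\le C\iint e^{2\varphi}\|G_t-G_{\sigma\sigma}\|^2 .
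\]
\end{lemma}

\begin{proof}
By mollification we may take $G$ smooth. Put $V=e^\varphi G$ and $\beta=4\mu^2-b\mu$. Then $W:=e^\varphi(G_t-G_{\sigma\sigma})=W_1+W_2$, where
\[
W_1=-V_{\sigma\sigma}-(k^2+\beta\sigma^2)V,\qquad W_2=V_t+4\mu\sigma V_\sigma+2\mu V.
\]
Integrating by parts and using \eqref{ode}, we obtain
\begin{align*}
\iint\|W\|^2&\ge2\iint\langle W_1,W_2\rangle=\iint8\mu\|V_\sigma\|^2+\big((\beta'+8\mu\beta)\sigma^2-8\theta\mu k^2\big)\|V\|^2,\\
\iint\langle W,\mu V\rangle&=\iint\mu\|V_\sigma\|^2+\mu\big(\tfrac b2-k^2-\beta\sigma^2\big)\|V\|^2 .
\end{align*}
For large $N$ we have $\beta\ge0$ and $\beta'+8\mu\beta=32\mu^3-16b\mu^2+b^2\mu\ge4\mu^3$. Set
\[
I=\iint\mu\big(\|V_\sigma\|^2+k^2\|V\|^2+\mu^2\sigma^2\|V\|^2\big).
\]
Subtracting $4(1+\theta)$ times the second relation from the first gives
\[
4(1-\theta)I\le\iint\|W\|^2+8\iint\mu\|W\|\,\|V\|+4b\iint\mu\|V\|^2 .
\]
Since $\int\|V\|^2d\sigma=-2\int\sigma\langle V,V_\sigma\rangle\,d\sigma$, we have $\iint\mu^2\|V\|^2\le I$. The last term above is therefore at most $CI/N$, and the middle one is at most $8(I\iint\|W\|^2)^{1/2}$. It follows that $I\le C\iint\|W\|^2$ for large $N$. As $e^\varphi G_\sigma=V_\sigma-2\mu\sigma V$, the left side of the assertion is at most $CI$.
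\end{proof}

The cosine function of $A$ now transfers this inequality to \eqref{adj}. This step is a variant of the transmutation method \cite{Mi}.

\begin{proposition}\label{trans}
Assume that \eqref{li} is null controllable in every time and that (W$_L$) holds. Let $S>L$, $\theta<1$, $T_1<T$ and $\rho=(1+k)e^\phi$. Then, for large $N$,
\begin{equation}\label{rho}
\|\rho p\|_2\le Ce^N\big(\|\rho r\|_2+\Lambda\|p(0)\|+\Lambda\|r\|_2\big),\quad p\in\mathcal P_0.
\end{equation}
\end{proposition}

\begin{proof}
Suppose first that $p$ vanishes near $0$ and $T$. By maximal regularity, $p'$ and $Ap$ are square integrable. The function $F(t,s)=B^*\cos(s\sqrt A)p(t)$ satisfies
\[
F_t-F_{ss}=B^*\cos(s\sqrt A)r(t),\qquad F(t,0)=F_s(t,0)=0 .
\]
Take a smooth function $\zeta(s)$ equal to $1$ for $s\le L$ and to $0$ for $s\ge S$. Define $G(t,S-s)=\zeta(s)F(t,s)$ for $s\ge0$, and $G(t,S-s)=0$ for $s<0$. Both Cauchy data of $F$ vanish at $s=0$, so Lemma \ref{carl} applies to $G$.

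Put $\varphi_0=\phi+\mu(S-L)^2$. With $\sigma=S-s$, we have $\varphi\ge\varphi_0$ for $0\le s\le L$. The terms $2\zeta'F_s+\zeta''F$ are bounded by $C\|p\|_{X_1}$ and supported in $L\le s\le S$, where $\varphi\le\varphi_0$. Finally, $e^\varphi\le e^{\phi+\mu S^2}=e^Nke^\phi$ for $0\le s\le S$. Using \eqref{obs}, we get
\[
\int_0^T\mu e^{2\varphi_0}\big(\|p\|_{X_1}^2+k^2\|p\|^2\big)\,dt\le Ce^{2N}\|\rho r\|_2^2+C\int_0^Te^{2\varphi_0}\|p\|_{X_1}^2\,dt.
\]
Since $\mu\ge cN$, the last term is absorbed for large $N$. Therefore
\begin{equation}\label{rho0}
\|\rho p\|_2\le Ce^N\|\rho r\|_2 .
\end{equation}

For general $p\in\mathcal P_0$, let $T_2=(T_1+T)/2$. We apply \eqref{rho0} to $\zeta_1p$, where $\zeta_1\in C_c^\infty((0,T);[0,1])$ equals $1$ on $[1/\Lambda,T_2]$, $|\zeta_1'|\le C\Lambda$ on $[0,1/\Lambda]$, and $|\zeta_1'|\le C$ on $[T_2,T]$. It remains to bound $\rho\zeta_1'p$ and $\rho(1-\zeta_1)p$ on these two intervals.

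On $[0,1/\Lambda]$ we have $\rho\le C\Lambda^{1/2}$ and $\|p(t)\|\le\|p(0)\|+\|r\|_2$. So the $L^2$ norms there are at most $C\Lambda(\|p(0)\|+\|r\|_2)$. On $[T_1,T]$ we have $k\le1$, whence $1\le\rho e^{-\phi(T_1)}\le2e^T$. Thus \eqref{nc} with $h=T_2-T_1$ gives $\rho(t)\|p(t)\|\le C\|\rho r\|_2$ on $[T_2,T]$. This proves \eqref{rho}.
\end{proof}

Away from $t=0$ the logarithm of $\rho$ is roughly $\Lambda$, so replacing $\rho$ by $\Omega_\gamma(\rho)$ gains a factor close to $\Lambda^{-\gamma}=e^{-\nu\gamma N}$. The minimal time comes from comparing this gain with the loss $e^N$.

\begin{theorem}\label{pos}
Assume that \eqref{li} is null controllable in every time and that (W$_L$) holds. If $\gamma>0$ and $T>\frac{L^2}4\ln\big(1+\frac1{2\gamma}\big)$, then $\Omega_\gamma$ is admissible on $[0,T]$.
\end{theorem}

\begin{proof}
The hypothesis says that $2\gamma(e^{4T/L^2}-1)>1$. We can therefore fix $S>L$, $\theta<1$ and $T_1<T$ such that $\nu\gamma>1$. Put $\tau=N^{-2}$ and $D=\Lambda\tau$, so that $N=o(D)$ as $N\to\infty$. Define
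\[
w_1(t)=e^{\Lambda t/2}1_{[0,3\tau]}(t),\qquad w_2(t)=e^{-D/2}\rho(t),\qquad w=\max\{w_1,w_2\}.
\]
Since $|k'/k|\le CN$, we have $k^2=\Lambda(1+O(1/N))$ on $[0,3\tau]$. Hence, uniformly on that interval,
\[
\ln(w_2/w_1)=\Lambda(t-\tau)/2+o(D).
\]
For $t\ge3\tau$ we have $\ln w_2\ge\phi(3\tau)-D/2\ge D$. Consequently, for large $N$, the function $w$ is a weight, and the set $E=\{w_2>w_1\}$ satisfies $[2\tau,T]\subset E\subset[\tau/2,T]$. Moreover,
\begin{equation}\label{cross}
\ln w\ge D/4\ \text{ on }E,\qquad w_1\le e^{-D/3}w_2\ \text{ on }[2\tau,3\tau].
\end{equation}

Let $p\in\mathcal P_0$. We multiply \eqref{rho} by $e^{-D/2}$ and use $\Lambda e^{-D/2}\le1$ to obtain
\begin{equation}\label{w2}
\|w_2p\|_2\le Ce^N|p|_w .
\end{equation}
On $E$ we have $\Omega_\gamma(w)\le(D/4)^{-\gamma}w_2$, and so
\[
\|\Omega_\gamma(w)p\|_{L^2(E;X)}\le CN^{2\gamma}e^{(1-\nu\gamma)N}|p|_w .
\]
By \eqref{cross} and \eqref{w2}, there is $t_1\in[2\tau,3\tau]$ such that
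\[
w_1(t_1)\|p(t_1)\|\le Ce^{-D/3}\tau^{-1/2}e^N|p|_w\le|p|_w .
\]
Lemma \ref{two} with $\lambda=\Lambda/2$ then gives $w_1\|p\|\le3|p|_w$ on $[0,2\tau]$. The complement of $E$ lies in this interval, and on it $\Omega_\gamma(w)\le\Omega_\gamma(1)w_1$. Altogether,
\[
\|\Omega_\gamma(w)p\|_2\le C\big(N^{2\gamma}e^{(1-\nu\gamma)N}+N^{-1}\big)|p|_w .
\]
The factor on the right tends to $0$, and Proposition \ref{crit} concludes the proof.
\end{proof}

\noindent
Theorem \ref{main}(a) follows from Theorems \ref{known} and \ref{pos}, on taking $2L$ slightly larger than $\ell(\omega)$.

\section{Lack of approximate controllability}

In this section we consider only the heat system, and we fix $L$ with $0<2L<\ell(\overline\omega)$. We shall construct a nonlinearity for which a bound on the final state forces a bound on the whole trajectory away from $\omega$, whatever the control. As in the classical obstruction for waves \cite{Ra}, the starting point is a wave carried by rays that avoid $\overline\omega$. For integers $j\ge0$ we write $\Pi_j=1_{[j,j+1)}(\sqrt A)$.

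\begin{lemma}\label{wave}
There exist $L'>L$, $d>0$, $v\in X_{-1}$ and $\chi\in C^\infty(M;[0,1])$, with $\chi=1$ near $\overline\omega$ and $\chi\not\equiv1$, such that $\cos(s\sqrt A)v$ is smooth near $(-L',L')\times\operatorname{supp}\chi$, and
\begin{equation}\label{spec}
\sup_j\|\Pi_jv\|<\infty,\qquad\sum_{|j-k|\le d}\|\Pi_jv\|^2\ge c\quad\text{for all large real }k.
\end{equation}
\end{lemma}

\begin{proof}
Take $L<L'<\ell(\overline\omega)/2$ and a ray of length $2L'$ that avoids $\overline\omega$. By the continuous dependence of rays, we may assume that its midpoint is not on $\partial M$. Let $\Sigma$ be a small piece of hypersurface through the midpoint, orthogonal to the ray (a point if $\dim M=1$). If $\Sigma$ is small enough, all rays of length $L'$ that leave it normally stay in a compact set $Y$ disjoint from $\overline\omega$. We choose $\chi$ with support in $M\setminus Y$.

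Let $(x_1,x')$ be Fermi coordinates, with $x_1$ the signed distance to $\Sigma$, and let $J\,dx_1dx'$ be the volume element. Put $\alpha=\alpha_0(x')J^{-1/2}$ with $0\ne\alpha_0\in C_c^\infty(\Sigma)$, and $v=\alpha\,\delta(x_1)$. Then $v\in X_{-1}$, and its wave front set is conormal to $\Sigma$. The smoothness assertion follows from Theorem \ref{known}(iii).

Let $H=\frac12(\delta(x_1-s)+\delta(x_1+s))$. Since $2\partial_1\alpha+\alpha\Delta x_1=0$, we have $(\partial_s^2-\Delta)(\alpha H)=-(\Delta\alpha)H$ for $|s|\le s_0$, with $s_0$ small. The right side is continuous in $s$ with values in $X_{-1}$. By Duhamel's formula, $\cos(s\sqrt A)v-\alpha H$ is continuous in $s$ with values in $X$.

Choose a real even $\beta\in C_c^\infty(-s_0,s_0)$ with $\beta(0)>0$, such that $\hat\beta(\xi)=\int\beta(s)\cos(s\xi)\,ds$ is nonnegative, and positive on $[-1,1]$. A convolution square with small support will do. Put $b_k(\xi)=\hat\beta(\xi-k)+\hat\beta(\xi+k)$. By the Riemann--Lebesgue lemma, as $k\to\infty$,
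\[
b_k(\sqrt A)v=2\int\beta(s)\cos(ks)\cos(s\sqrt A)v\,ds=2\alpha\beta(x_1)\cos(kx_1)+o(1)\quad\text{in }X.
\]
Hence $\|b_k(\sqrt A)v\|^2$ tends to a positive limit $c_0$. Since $b_j\ge c$ on $[j,j+1)$, the first part of \eqref{spec} follows. Furthermore, $b_k(\xi)\le C(1+|\xi-k|)^{-2}$ for $\xi\ge0$. So $\sum_{|j-k|>d}\|b_k(\sqrt A)\Pi_jv\|^2\le c_0/2$ if $d$ is large, which gives the second part.
\end{proof}

We keep $v,\chi,d$ fixed. The set $K=\operatorname{supp}(1-\chi)$ is disjoint from $\overline\omega$ and has nonempty interior. We write $\|y\|_K=\|y\|_{L^2(K)}$ and
\[
\mathcal Dz=\Delta(\chi z)-\chi\Delta z=2\nabla\chi\cdot\nabla z+(\Delta\chi)z .
\]
The operator $\mathcal D$ is bounded from $X_1$ to $X$, and its values are supported in $K$.

Next we turn $v$ into solutions of the heat equation that stay concentrated away from $\omega$ during the whole interval $[0,T]$, while their frequency decreases. Let $T_1>T$, and define $\mu,k,\phi,\nu,\Lambda$ by \eqref{wts} and \eqref{ode}, now with the limiting values $S=L$ and $\theta=1$. On $[0,T]$ we have
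\begin{equation}\label{sizes}
e^{cN}\le k\le\Lambda^{1/2},\qquad cN\le\mu\le CN,\qquad\varepsilon:=e^{-\mu L^2}=e^{-N}/k\ge k^{-C}.
\end{equation}

\begin{lemma}\label{heat}
For large $N$ there are functions $m_t:[0,\infty)\to[0,\infty)$, $0\le t\le T$, such that $q(t)=m_t(\sqrt A)v$ has the following properties, uniformly in $t$.
\begin{itemize}
\item[(i)] $q(0)\in D(A)$, $q(t)=e^{\phi(t)}e^{-tA}q(0)$ and $\|q(t)\|\le N^C$. Moreover, $m_t(\xi)\ge1/2$ for $|\xi-k(t)|\le d+1$.
\item[(ii)] $q(t)=q_1+q_2$ with $q_1,q_2\in X_1$ and
\[
\|\chi q_1\|+\|\mathcal Dq_1\|\le\varepsilon,\qquad\|\Pi_jq_2\|\le N^C\varepsilon\,(1+|j-k|)^{-3},\quad j\ge0.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The inverse of $t\mapsto k(t)$ is $\vartheta(\xi)=T_1-b^{-1}\ln(1+N^{-1}\ln\xi)$, $\xi\ge1$. We put $m_t=0$ on $[0,1)$ and
\[
m_t(\xi)=e^{h_t(\xi)},\qquad h_t(\xi)=\int_{k(t)}^\xi2z\,(\vartheta(z)-t)\,dz,\quad\xi\ge1.
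\]
Then $\partial_th_t=k^2-\xi^2$, which gives the formula for $q(t)$ in (i). From now on $t$ is fixed. The function $m_t$ is nondecreasing on $[0,k]$ and decreasing on $[k,\infty)$. Also, $h_t(k)=h_t'(k)=0$ and $h_t''(k)=2k/k'=-1/(2\mu)$. For $\xi\ge2k$ we have $h_t'(\xi)\le-4k(\vartheta(k)-\vartheta(2k))\le-ck/N\le-1$. In particular $q(t)\in D(A)$.

We first replace $m_t$ by a Gaussian times a polynomial. The function $h_t$ is holomorphic in the disc $|\xi-k|\le k/2$, where $|h_t'''|=|4\vartheta'+2\xi\vartheta''|\le C/k$. Thus
\[
h_t(k+z)=-\frac{z^2}{4\mu}+O(|z|^3/k),\quad|z|\le k/2,
\]
which proves the last assertion of (i). It also shows that $\exp(h_t(k+z)+z^2/(4\mu))$ is holomorphic and uniformly bounded for $|z|\le k^{1/3}$. Let $Q$ be its Taylor polynomial at $0$ of a fixed degree $n$. By Cauchy's estimates, the coefficients of $Q$ are uniformly bounded, and the error is at most $Ck^{-n/12}$ for $|z|\le k^{1/4}$. Put $G(z)=Q(z)e^{-z^2/(4\mu)}$.

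For real $z$ with $|z|\ge k^{1/4}$, the quantity $(1+|z|)^3|G(z)|$ is at most $k^Ce^{-\sqrt k/(8\mu)}$. If moreover $z\ge-k$, the same bound holds for $(1+|z|)^3m_t(k+z)$, by the monotonicity and decay of $m_t$ noted above. By \eqref{sizes}, this bound is smaller than $\varepsilon$ for large $N$. Fixing $n$ large enough, we conclude that
\begin{equation}\label{gauss}
|m_t(\xi)-G(\xi-k)-G(-\xi-k)|\le C\varepsilon\,(1+|\xi-k|)^{-3},\quad\xi\ge0.
\end{equation}
In particular $m_t(\xi)\le N^C(1+|\xi-k|)^{-3}$, and \eqref{spec} yields $\|q(t)\|\le N^C$.

We can write $G(z)=\int\Gamma(s)e^{isz}ds$ with $\Gamma(s)=\sqrt{\mu/\pi}\,Q(i\partial_s)e^{-\mu s^2}$. Take a real even $\beta\in C_c^\infty(-L',L')$ equal to $1$ on $[-L,L]$. The splitting $\Gamma=\beta\Gamma+(1-\beta)\Gamma$ gives $G=G_1+G_2$, with $G_1$ and $G_2$ real. Three integrations by parts show that
\begin{equation}\label{tail}
(1+|z|)^3|G_2(z)|\le C\sum_{j=0}^3\int_{|s|\ge L}|\Gamma^{(j)}(s)|\,ds\le N^Ce^{-\mu L^2}=N^C\varepsilon .
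\end{equation}
Define
\[
q_1=\big(G_1(\sqrt A-k)+G_1(-\sqrt A-k)\big)v=2\int\beta(s)\Gamma(s)e^{-iks}\cos(s\sqrt A)v\,ds
\]
and $q_2=q(t)-q_1$. The estimate of $\Pi_jq_2$ follows from \eqref{spec}, \eqref{gauss} and \eqref{tail}, and it implies $q_2\in X_1$. Near $\operatorname{supp}\chi$ the integrand defining $q_1$ is smooth, by Lemma \ref{wave}. Integrating by parts $j$ times in $s$, we see that $q_1$ and $\nabla q_1$ are $O(N^{C_j}k^{-j})$ on $\operatorname{supp}\chi$. In view of \eqref{sizes}, a large fixed $j$ gives the remaining estimate.
\end{proof}

A control can make the state very large during a very short time, and a sublinear forcing term hardly notices this. The next lemma shows that such peaks cannot occur on $K$.

\begin{lemma}\label{local}
If $y'+Ay=h+Bu$ with $h,u\in L^2(0,T;X)$, then
\[
\sup_{0\le t\le T}\|y(t)\|_K\le C\Big(\|y(0)\|+\int_0^T\|h\|\,dt+\Big(\int_0^T\|y\|^{1/2}dt\Big)^2\Big).
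\]
\end{lemma}

\begin{proof}
Let $\zeta\in C^\infty(M;[0,1])$ equal $1$ on $K$ and $0$ on $\omega$. Multiplying the equation by $\zeta^8y$ and using H\"older's inequality, we obtain
\[
\frac12\frac d{dt}\|\zeta^4y\|^2\le\int_M|\nabla\zeta^4|^2y^2+\|h\|\,\|\zeta^4y\|\le C\|\zeta^4y\|^{3/2}\|y\|^{1/2}+\|h\|\,\|\zeta^4y\|.
\]
Thus $P=\sup_t\|\zeta^4y(t)\|$ satisfies
\[
P^2\le\|y(0)\|^2+CP^{3/2}\int_0^T\|y\|^{1/2}dt+2P\int_0^T\|h\|\,dt,
\]
and the assertion follows from Young's inequality.
\end{proof}

We can now define the nonlinearity. Let $Z$ be the adjoint of the bounded operator $\mathcal D(I+\sqrt A)^{-1}$ on $X$, so that $\|Zy\|\le C\|y\|_K$. For $\xi\ge0$ put
\[
a_\xi(y)=\sum_{j\ge0}\frac{\|\Pi_jZy\|}{(1+|j-\xi|)^2}.
\]
Given $\Omega\in\mathcal C$, we set
\begin{equation}\label{deff}
f(y)=\eta(1+\|y\|_K)\sum_{j\ge0}a_j(y)\,\Pi_jv+\Omega(1+\|y\|)\,g,\qquad g=\sum_{j\ge0}\frac{\Pi_jv}{1+j}.
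\end{equation}

\begin{theorem}\label{neg}
Let $0<2L<\ell(\overline\omega)$ and $\Omega\in\mathcal C$. The map \eqref{deff} is globally Lipschitz on $X$ and satisfies (C3). Assume that, for some $\gamma>0$,
\[
\inf_{\xi\ge1}\frac{\Omega(\xi)}{\Omega_\gamma(\xi)}>0\qquad\text{and}\qquad0<T<\frac{L^2}4\ln\Big(1+\frac1{2\gamma}\Big).
\]
Then $R(T,y_0,f)$ is nowhere dense in $X$ for every $y_0\in X$.
\end{theorem}

\begin{proof}
By \eqref{spec}, $g\in X$. Let $\mathcal N(y)=\sum_ja_j(y)\Pi_jv$. Orthogonality, \eqref{spec} and Young's convolution inequality give $\|\mathcal N(y)-\mathcal N(\tilde y)\|\le C\|y-\tilde y\|_K$, and $\mathcal N(0)=0$. Hence (C3) holds, and \eqref{om2} shows that $f$ is globally Lipschitz.

\emph{Step 1: a pointwise inequality.} The hypothesis on $T$ allows us to fix $T_1>T$ and $\gamma'>\gamma$ with $\nu\gamma'<1$. Let $q$ be given by Lemma \ref{heat}. We claim that there is $N_0$ such that, for $N\ge N_0$, $t\in[0,T]$ and $y\in X$ with $\ln(1+\|y\|_K)\le e^{N/\gamma'}$,
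\begin{equation}\label{point}
\langle(1-\chi)q(t),f(y)\rangle-\langle\mathcal Dq(t),y\rangle\ge\frac c{k(t)}\,\Omega(1+\|y\|).
\end{equation}
Write $\eta_y=\eta(1+\|y\|_K)$ and $\Omega_y=\Omega(1+\|y\|)$. All the numbers $\langle q,\Pi_jv\rangle=\langle m_t(\sqrt A)\Pi_jv,\Pi_jv\rangle$ are nonnegative. For $|j-k|\le d$ they are at least $\frac12\|\Pi_jv\|^2$, and $a_j(y)\ge(1+d)^{-2}a_k(y)$. So \eqref{spec} yields
\begin{equation}\label{gain}
\langle q,f(y)\rangle\ge c\big(\eta_y\,a_k(y)+\Omega_y/k\big).
\end{equation}
We estimate the other terms by Lemma \ref{heat}(ii). Using $\varepsilon=e^{-N}/k$, $\|y\|_K\le\Omega_y/\eta_y$ and $j+2\le Ck(1+|j-k|)$, we get
\begin{align*}
|\langle\chi q,f(y)\rangle|&\le N^Ce^{-N}\Omega_y/k,\\
|\langle\mathcal Dq_1,y\rangle|&\le\varepsilon\|y\|_K\le e^{-N}\eta_y^{-1}\,\Omega_y/k,\\
|\langle\mathcal Dq_2,y\rangle|&=|\langle(I+\sqrt A)q_2,Zy\rangle|\le\sum_j(j+2)\|\Pi_jq_2\|\,\|\Pi_jZy\|\le N^Ce^{-N}a_k(y).
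\end{align*}
The restriction on $y$ implies $\eta_y\ge ce^{-N\gamma/\gamma'}$. As $\gamma<\gamma'$, for large $N$ the sum of these three terms is at most half of the right side of \eqref{gain}. This proves \eqref{point}.

\emph{Step 2: an a priori bound.} Fix $\varrho>0$, and let $y(\cdot)$ be any trajectory of \eqref{sl} with $\|y(0)\|+\|y(T)\|\le\varrho$. In the rest of the proof the constants may depend on $\varrho$, but not on the control. Put
\[
P=\ln\Big(1+\sup_{0\le t\le T}\|y(t)\|_K\Big),\qquad J=\int_0^T\Omega(1+\|y(t)\|)\,dt.
\]
Both numbers are finite. Let $N$ be the least real number such that $N\ge N_0$ and $P\le e^{N/\gamma'}$. Then
\begin{equation}\label{lam}
\Lambda=e^{\nu N}\le e^{\nu N_0}+P^{\nu\gamma'}.
\end{equation}
The function $p=e^{-\phi}(1-\chi)q$ belongs to $\mathcal P_0$, and its source is $r=e^{-\phi}\mathcal Dq$. From \eqref{dual}, \eqref{point} and Lemma \ref{heat}(i),
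\[
c\int_0^T\frac{e^{-\phi}}k\,\Omega(1+\|\check y\|)\,dt\le\langle y(T),p(0)\rangle-\langle y(0),p(T)\rangle\le\varrho N^C .
\]
Since $\phi\le T\Lambda$ and $k\le\Lambda^{1/2}$, it follows that $J\le e^{C\Lambda}$. On the other hand, $\|f(y)\|+\|y\|^{1/2}\le C\Omega(1+\|y\|)$, so Lemma \ref{local} gives $e^P\le C(1+J^2)$. Combining these estimates with \eqref{lam}, we obtain
\[
P\le C\Lambda\le C\big(1+P^{\nu\gamma'}\big).
\]
Because $\nu\gamma'<1$, the number $P$ is bounded independently of the control. The same is then true of $\Lambda$ and $J$.

\emph{Step 3: compactness.} Let $\zeta\ne0$ be a smooth function with compact support in the interior of $K\setminus\partial M$. Since $\zeta Bu=0$, the trajectories of Step 2 that start at $y_0$ satisfy
\[
\zeta y(T)=e^{-TA}\zeta y_0+\int_0^Te^{-(T-t)A}h_0(t)\,dt+\int_0^T\Omega(1+\|y(t)\|)\,e^{-(T-t)A}\zeta g\,dt,
\]
where $h_0=\eta(1+\|y\|_K)\zeta\mathcal N(y)-2\nabla\zeta\cdot\nabla y-(\Delta\zeta)y$. We have $\|h_0(t)\|_{X_{-1}}\le C\|y(t)\|_K\le C$, and the norm of $e^{-tA}:X_{-1}\to D(A^{1/4})$ is $O(t^{-3/4})$. So the first integral stays in a bounded subset of $D(A^{1/4})$, which is relatively compact in $X$. The second integral is $J$ times an element of the closed convex hull of the compact set $\{e^{-tA}\zeta g:0\le t\le T\}$.

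Thus multiplication by $\zeta$ maps every bounded subset of $R(T,y_0,f)$ into a compact subset of $X$. If the closure of $R(T,y_0,f)$ contained a ball, multiplication by $\zeta$ would be a compact operator on $L^2(M)$, which it is not.
\end{proof}

\noindent
Theorem \ref{main}(b) follows on taking $\Omega=\Omega_\gamma$ and $2L<\ell(\overline\omega)$ with $T<T_\gamma(2L)$. Since \eqref{deff} does not involve $T$ or $\gamma$, we also find that Dauer's theorem has no counterpart for the heat system, even for approximate controllability.

\begin{corollary}
Assume that $\overline\omega\ne M$, and let $\delta>0$. There is a map $f:X\to X$, with Lipschitz constant at most $\delta$ and $\|f(y)\|=o(\|y\|)$ as $\|y\|\to\infty$, such that $R(T,y_0,f)$ is nowhere dense for all $T>0$ and $y_0\in X$.
\end{corollary}

\begin{proof}
We have $\ell(\overline\omega)>0$. Use \eqref{deff} with $\Omega(\xi)=\delta'\xi/\ln(e+\ln\xi)$, which belongs to $\mathcal C$. The resulting map is proportional to $\delta'$, so its Lipschitz constant is at most $\delta$ when $\delta'>0$ is small. For any given $T$, the hypotheses of Theorem \ref{neg} hold with $\gamma$ small enough.
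\end{proof}

\begin{example}
We finish with two concrete cases. Let $M=[0,1]$ and $\omega=(\alpha_1,\alpha_2)$ with $0<\alpha_1<\alpha_2<1$, and put $L_0=\max\{\alpha_1,1-\alpha_2\}$. Then $\ell(\omega)=\ell(\overline\omega)=2L_0$, and the minimal time for the growth \eqref{gr} is
\[
T_\gamma=\frac{L_0^2}4\ln\Big(1+\frac1{2\gamma}\Big).
\]
Consider, with Dirichlet conditions, the equation
\[
y_t-y_{xx}=F\big(y(t,1-x)\big)+\int_0^1H(t,x,x')F\big(y(t,x')\big)\,dx'+1_\omega u,
\]
where the kernel $H$ is only bounded and measurable, and $F:\mathbb R\to\mathbb R$ is Lipschitz with $|F(s)|\le C\Omega_\gamma(1+|s|)$. Inequality \eqref{om1} with $w=1+\|y\|$ shows that (C3) holds. The equation is therefore approximately controllable in every time $T>T_\gamma$.

On the other hand, let $M$ be a flat torus of dimension two, and let $\omega$ be a disc so small that some closed geodesic avoids $\overline\omega$. Then $\ell(\overline\omega)=\infty$. By Theorem \ref{power}, every power $\xi^\theta$ with $0\le\theta<1$ is admissible in every time. By Theorem \ref{neg}, no $\Omega_\gamma$ is admissible in any time.
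\end{example}

\end{document}
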